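# NOISELESS ANSWERS TO ADAPTIVE QUERIES WITH LOGARITHMIC LEAKAGE ON LARGE DATASETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Piecewise information limited (PIL) algorithms bound the max information that an output carries about any few dataset entries. Unlike differentially private algorithms, they may be deterministic, but the known composition bounds then charge at least one bit per adaptive query. We show that with enough data the right charge for $T$ queries is logarithmic in $T$. We construct a deterministic mechanism that answers $T$ adaptively chosen statistical queries accurately on every dataset of size $n$, over any domain. For scalar queries and constant error, its leakage about an entry is at most $4\log(T+1)$ bits with $n=T^{O(T)}$, $O(\log^2T)$ bits with $n=T^{O(\log T)}$, and $O(T^\epsilon)$ bits with $n=T^{O(1/\epsilon)}$. The PIL parameter exceeds the leakage by at most the usual $\log(1/\beta)$. Conversely, over a sufficiently large domain, every deterministic mechanism with error $\gamma\in[1/n,1/8]$ leaks at least $\log(T/2)$ bits and at least $T/(20\gamma n)$ bits. As an application, we release $d$ marginals of $d^{1+o(1)}$ entries with constant error so that varying one entry produces only $O(\log^5d)$ outputs. Any rounding of the exact marginals can be made to produce $d+1$.

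## 1 INTRODUCTION

Anonymous (2026) proposed piecewise information limited (PIL) algorithms as a standard for protecting training data from regurgitation and reconstruction. One attraction of the standard is that it admits mechanisms that add no noise. That paper leaves open how such mechanisms could support model training, beyond simple uses such as hyperparameter tuning.

A basic obstacle is adaptivity. Training consults the data many times, and each question depends on earlier answers. Suppose that the answers are rounded, and that an attacker knows all entries but one. The attacker can place each query on a rounding boundary and learn a bit of the remaining entry. This differencing attack is in the spirit of Denning et al. (1979), and more data does not weaken it. It suggests that deterministic leakage must grow linearly with the number of queries.

In this work, we show that it need not. A deterministic mechanism can discover which parts of the dataset are being probed and stop using them, and it can do so without leaking much through the discovery.

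**Noiseless mechanisms.** Dwork et al. (2015) bounded max information by description length. Anonymous (2026, Lemma 3) observed that it suffices to have few outputs once all but $k$ entries are fixed. For $k=1$ this condition is the noiseless privacy of Farokhi (2019). Both works prove that the bounds add under composition (Lemma 8 and Theorem 6, respectively). To our knowledge, no bound sublinear in the number of adaptive queries was known for an always accurate deterministic mechanism over an arbitrary domain.

**Deterministic rounding.** There are partitions of $\mathbb R^d$ into bounded cells such that every small ball meets at most $d+1$ cells, and $d+1$ is optimal (Lebesgue, 1921; Hoza & Klivans, 2018; Vander Woude et al., 2022). Hoza and Klivans use such a rounding in each of $T$ adaptive rounds. In our setting this leaks at most $T\log(d+1)$ bits, which is the baseline that we improve.

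**Differential privacy.** With Gaussian noise, $T$ queries can be answered within $\gamma$, with high probability, at PIL parameter $\tilde O(T/(\gamma n)^2+\log(1/\beta))$ (Anonymous, 2026, Lemma 2). This relies on randomness that the attacker cannot see. We borrow one idea from this literature, namely removing data that has been used too heavily (Kaplan et al., 2021; Feldman & Zrnic, 2021).

**Additional related work.** Appendix A discusses other related work and the sources of our techniques.

### 1.1 Our Contribution: Logarithmic Leakage Without Noise

**The model.** Logarithms are base 2, and distances are in $\ell_\infty$. A dataset is $S=(x_1,\dots,x_n)\in\mathcal X^n$. A *$k$-slice* is the set of datasets obtained by fixing all entries outside some $k$ positions.

**Definition 1** (Dwork et al., 2015; Anonymous, 2026). *A map $\mathcal M$ is $(\alpha,\beta,k)$-PIL if, for every random $S$ supported in a $k$-slice and every event $\mathcal O$,*
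$$\mathbb P[(S,\mathcal M(S))\in\mathcal O]\le 2^\alpha\,\mathbb P[(S',\mathcal M(S))\in\mathcal O]+\beta,$$
*where $S'$ is an independent copy of $S$.*

A *query* is a function $q:\mathcal X\to[0,1]^d$, and its value is $q(S)=\frac1n\sum_iq(x_i)$.

**Definition 2.** *In each round $t\in[T]$, a* noiseless mechanism *receives a query $q_t$ and sends a message that is a deterministic function of $(S,q_1,\dots,q_t)$. The message includes an answer $v_t$. The mechanism is* $\gamma$-accurate *if $\|v_t-q_t(S)\|\le\gamma$ for all datasets, queries and rounds. An* analyst *is a rule that chooses each query from the earlier messages. Let $N(k)$ be the largest number of transcripts that one analyst can obtain as $S$ ranges over one $k$-slice. The* leakage *is $\log N(k)$.*

Leakage essentially determines the PIL parameter. Fix $\beta\in(0,1)$, and let $\alpha^*(k)$ be the least $\alpha$ for which the transcript is $(\alpha,\beta,k)$-PIL against every analyst. Then
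$$\log N(k)+\log(1-\beta)\ \le\ \alpha^*(k)\ \le\ \log N(k)+\log(1/\beta).\tag{1}$$
The upper bound is Lemma 3 of Anonymous (2026), which also covers randomized analysts. For the lower bound, choose one dataset per transcript, let $S$ be uniform on these, and let $\mathcal O$ be the graph of $\mathcal M$.

**Answering adaptive queries.** Section 2 gives a mechanism that trades leakage against dataset size. Write $Z=2Td/\gamma$. The following bounds hold simultaneously for all $k\le K$.

| Leakage | Sufficient dataset size |
|---|---|
| $4k\log(Td+1)$ | $KZ^{O(T)}$ |
| $O(k\log(T+1)\log(Td+1))$ | $KZ^{O(\log(T+1))}$ |
| $O(kbT^{1/b}\log(Td+1))$, for any integer $b\ge1$ | $KZ^{O(b)}$ |

**Limits of noiseless mechanisms.** Section 3 proves lower bounds over large domains, for error at most $1/8$. Leakage $k\log(T/2k)$ is unavoidable for any $n\ge4k$. For scalar queries and $k\le\sqrt T/2$, the first row of the table is therefore optimal up to a factor of 8. We also show that, at constant error, polylogarithmic leakage requires $n=\tilde\Omega(T)$. With noise, $\tilde O(\sqrt T)$ entries suffice.

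**Releasing marginals.** Section 4 applies the mechanism to a single query of dimension $d$. At constant error and $n=d^{1+o(1)}$, it lowers the leakage from $\log(d+1)$ to $O(\log\log d)$.

## 2 Answering Adaptive Queries with Few Transcripts

**Theorem 1.** *Let $\gamma\in(0,1)$, and let $T,d,K,a,b$ be positive integers with $\binom{a+b}{a}>T$. There is $n_0\le K(2Td/\gamma)^{O(b)}$ such that, for every $n\ge n_0$ and every domain $\mathcal X$, some noiseless mechanism for $T$ rounds of $d$-dimensional queries satisfies:*

1. ***Accuracy:*** *It is $\gamma$-accurate.*
2. ***Few transcripts:*** *$N(k)\le(Td+1)^{(a+3)k}$ for every $k\le K$.*

The proofs for this section are in Appendix B. The rows of the table come from $(a,b)=(1,T)$, from $a=b=\lceil\log(T+1)\rceil$, and from $a=\lceil bT^{1/b}\rceil$.

The analyst may know the mechanism and every entry but one. Its guess for that entry then takes at most $N(1)$ values. Its chance of reconstructing the entry is thus at most $N(1)$ times the best chance available before the interaction. For scalar queries and $a=1$, the whole interaction is worth at most $(T+1)^4$ guesses.

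The analyst may also be a training procedure that sees the data only through averages of bounded gradients or losses, and that tolerates error $\gamma$ in each. The bound then covers all of its checkpoints, restarts and tuning decisions together. The required dataset sizes are far beyond practice, so we view the theorem as a statement about what the standard permits.

### 2.1 Finding the Blocks That Changed a Rounding

Fix an integer $L\ge2$ and put $\xi=1/(100L^2)$. For $w\in\mathbb R^D$ with $D<L$, define $R(w)=y\in\mathbb Z^D$ from left to right by
$$y_e=\left\lfloor w_e+\frac{y_1+\dots+y_{e-1}}{L}\right\rfloor .$$
Each cell $Q(y)=R^{-1}(y)$ is a half-open unit cube. Thus $R(w/\Delta)$ determines an estimate of $w$ within $\Delta$, namely $\Delta$ times the lower corner of the cell. This is a brick partition of the kind studied by Vander Woude et al. (2022). We need their bound in the following conditional form.

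**Lemma 1.** *Fix a prefix of the output of $R$. If the next $r$ input coordinates range over a set of diameter less than $1/L$, then the string of the next $r$ outputs takes at most $r+1$ values.*

Divide the coordinates into consecutive *segments*. Write $y_{<j}$ and $y_{\le j}$ for the prefixes of $y$ that end just before and just after segment $j$. Given $u\in\mathbb R^D$, define the weight of a prefix $p$ by
$$W_u(p)=\sum_{y\in\mathbb Z^D\text{ extending }p}\max\{0,\ 1-3L\operatorname{dist}(u,Q(y))\}.$$
This is a smoothed count of the cells near $u$ that agree with $p$. Segment $j$ is *flagged in $(y,u)$* if
$$W_u(y_{\le j})\le\tfrac23\,W_u(y_{<j}).$$

**Lemma 2.** *Let $y=R(w)$ and $\|u-w\|\le\xi$.*

1. ***Flags are rare:*** *At most $2\log(2L)$ segments are flagged in $(y,u)$.*
2. ***Every split is flagged:*** *Let $y'=R(w')$, where $\|w'-w\|\le\xi$, and let $\|u'-w'\|\le\xi$. If $y$ and $y'$ first differ in segment $j$, then $j$ is flagged in $(y,u)$ or in $(y',u')$.*

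An attacker can put all coordinates on rounding boundaries at once, so we cannot discard everything that lies on a boundary. Lemma 2 shows that it is enough to flag one side of each split. The attacker learns a bit, but on one of the two branches it will lose access to its target.

### 2.2 Scheduling the Reviews

Computing flags requires a finer estimate $u$, and obtaining one leaks information too. We therefore obtain it by applying $R$ again at a finer scale, and we later review that release in the same way. To limit the number of scales, one release reviews several earlier ones.

A *schedule* assigns each round $t$ a *depth* $\lambda_t$ and a set of open rounds that it *closes*. After closing them, round $t$ becomes open itself. The following is the binomial scheme of Bentley & Saxe (1980).

**Lemma 3.** *There is a schedule of $\binom{a+b}{a}-1$ rounds with depths in $[b]$ such that at most $a$ rounds are open at any time, and each round closes only rounds of smaller depth.*

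We use its first $T$ rounds. Let $I_t$ be the union of $\{t\}$ and the sets $I_s$ of the rounds $s$ closed by $t$.

### 2.3 The Mechanism

Let $B$ be the least positive integer with $B\ge8T\gamma^{-1}\log(2BTd+2)$, and set
$$L=BTd+1,\qquad \Delta_\lambda=\tfrac\gamma2\,\xi^{\lambda-1},\qquad n_0=B\lceil K/\Delta_{b+1}\rceil .$$
Split the positions into $B$ fixed blocks whose sizes $n_j$ differ by at most one. Let $\mu_{j,t}\in[0,1]^d$ be the mean of $q_t$ on block $j$. All blocks start out active, and $A_t$ denotes the blocks active at the start of round $t$.

**Algorithm 1** (round $t$).

1. **Main release.** Form $w^t=\Delta_{\lambda_t}^{-1}(\mu_{j,s})_{j\in A_t,\,s\in I_t}$, with one segment per block, in increasing order of $j$. Publish $y^t=R(w^t)$.
2. **Answer.** Output $v_t=\sum_{j\in A_t}(n_j/n)\,\hat\mu_{j,t}$, where $\hat\mu_{j,t}$ is the estimate determined by $y^t$.
3. **Review.** For each round $s$ closed by $t$, form an estimate $u^s$ of $w^s$. Use $y^t$ for the blocks in $A_t$, and use the exit releases for the blocks in $A_s\setminus A_t$. Retire every block of $A_t$ whose segment is flagged in $(y^s,u^s)$.
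4. **Exit releases.** For each newly retired block $j$, in increasing order, publish $R\big(\Delta_b^{-1}(\mu_{j,s})_{s\le t}\big)$. Never read block $j$ again.

The mechanism evaluates each query at most once per entry. It uses polynomially many arithmetic operations, since the at most $L$ cells that contribute to $W_u$ can be listed one coordinate at a time.

## 3 Limits of Noiseless Mechanisms

We first record the differencing attack. It shows that no method of rounding the exact answers, even one with memory, improves on linear growth.

**Proposition 1.** *Let $\gamma<1/2$. For all $n$ and $T$ there is a finite domain on which the following holds. If a $\gamma$-accurate noiseless mechanism sees $S$ only through the values $q_1(S),\dots,q_t(S)$, then $N(1)\ge2^T$.*

The next theorem allows the mechanism to use the data in any way.

**Theorem 2.** *For all $n$ and $T$ there is a finite domain $\mathcal X$ on which the following holds. Let $\gamma\le1/8$. Every $\gamma$-accurate noiseless mechanism for $T$ rounds of queries $\mathcal X\to\{0,1\}$ satisfies:*

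1. ***Logarithmic leakage is necessary:*** *$N(k)\ge2^{-k}\binom Tk\ge(T/2k)^k$ for $1\le k\le\min\{T,n/4\}$.*
2. ***Data is necessary:*** *If $\gamma\ge1/n$, then $\log N(1)\ge T/(20\gamma n)$.*

The proofs are in Appendix C. The domain comes from Ramsey's theorem and is very large. The theorem thus limits guarantees that, like Theorem 1, hold over every domain.

By (1), for fixed $\gamma\le1/8$, $\beta\le1/2$ and $k\le\sqrt T/2$, the best PIL parameter for $T$ scalar queries over arbitrary domains lies between
$$\tfrac k2\log T-1\qquad\text{and}\qquad4k\log(T+1)+\log(1/\beta)$$
once $n$ is large enough.

The analyst in part 2 uses a fixed sequence of queries. The gap between $T/(\gamma n)$ without noise and $\tilde O(T/(\gamma n)^2)$ with noise therefore appears as soon as the queries arrive one at a time.

## 4 Releasing Marginals Below the Rounding Barrier

Consider one query on $\mathcal X=\{0,1\}^d$ that asks for all $d$ column means. If $\gamma<1/2$, a $\gamma$-accurate mechanism that depends only on these means has $N(1)\ge d+1$ for every $n$. This follows from Lebesgue's covering theorem (Appendix D). Using the entries themselves gives an exponential improvement.

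**Theorem 3.** *Fix $\gamma\in(0,1/2)$. For $d\ge2$, $K\ge1$ and $n\ge Kd^{1+o(1)}$, there is a $\gamma$-accurate noiseless mechanism for one query $\mathcal X\to\{0,1\}^d$ with*
$$N(k)\le(C\log^5d)^k\quad\text{for all }k\le K.$$
*The constant $C$ and the $o(1)$ term, taken as $d\to\infty$, depend only on $\gamma$.*

The idea is to let each entry report a single coordinate. No fixed assignment of coordinates works for every dataset, but a suitable one can be found with $O(\log d)$ adaptive queries. Theorem 1 answers those queries with $O(\log\log d)$ leakage per entry. The proof is in Appendix D. It obtains the list of candidate assignments by the probabilistic method.

## 5 Future Work

The main remaining question is the amount of data. At constant error, polylogarithmic leakage requires $\tilde\Omega(T)$ entries, and we achieve it with $T^{O(\log T)}$. We do not know whether polynomially many suffice. It would also be interesting to prove Theorem 2 over small domains, and to decide whether the bound on $N(1)$ in Theorem 3 can be made independent of $d$.

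## A Additional Discussion of Related Work

**Other uses of rounding.** Partitions in which few cells meet underlie list replicability (Dixon et al., 2023) and randomness-efficient differential privacy (Canonne et al., 2025; Ghentiyala, 2025). List replicability counts outputs when the whole sample is redrawn. We count them when a few entries change, which is why retiring blocks helps. Mirzakhani & Vondrák (2015) showed that Sperner labelings can have few colors on every upward-pointing cell. Those cells are the 1-slices of a histogram. The slices in Theorem 3 are full unit cubes, where $d+1$ colors cannot be avoided.

**Adaptivity.** Bun et al. (2017) separate offline, online and adaptive queries under differential privacy. Cohen et al. (2026) study the need for randomness in adaptive data analysis, where answers must be accurate for a population. Our answers must be accurate for the dataset, and the quantity of interest is leakage.

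**Techniques.** The flags in Lemma 2 are a smoothed version of the light edges of Sleator & Tarjan (1983). The prior in Appendix C.3 is familiar from fingerprinting arguments (Bun et al., 2017). The short list of assignments in Appendix D follows Newman (1991).

## B Supplement to Section 2

### B.1 Proof of Lemma 1

Number the $r$ coordinates $1,\dots,r$, and enclose their range in $\prod_e[c_e,c_e+1/L)$. The *sum* of an output string will include the fixed prefix. We show by induction on $e$ that the possible strings of length $e$ have distinct sums, all within a window of $e+1$ consecutive integers. The case $e=0$ is trivial, and the case $e=r$ gives the lemma.

Suppose the claim holds for $e-1$. After a string with sum $\sigma$, the next output is the floor of a point in
$$[c_e+\sigma/L,\ c_e+(\sigma+1)/L).$$
As $\sigma$ runs through the window, these intervals are disjoint and increasing. Their union is an interval of length $e/L<1$. The next output therefore takes at most two consecutive values, so the window grows by at most one.

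If $\sigma<\sigma'$, then any output that can follow $\sigma$ is at most any output that can follow $\sigma'$. Extensions of different strings thus have different sums. Different extensions of one string also have different sums. □

### B.2 Proof of Lemma 2

A cell contributes to $W_u$ only if it meets the ball of radius $1/(3L)$ around $u$. By Lemma 1, at most $D+1\le L$ cells do so. The empty prefix therefore has weight at most $L$. Since $w\in Q(y)$,
$$W_u(y)\ge1-3L\xi\ge0.97 .\tag{2}$$

For part 1, weights do not increase along the prefixes of $y$. If $f$ segments are flagged, then $0.97\le(2/3)^fL$. Hence $f\le2\log(2L)$.

For part 2, note that $\|u-u'\|\le3\xi$. Each term of a weight is $3L$-Lipschitz in $u$, and at most $2L$ terms are nonzero at $u$ or $u'$. So for every prefix $p$,
$$|W_u(p)-W_{u'}(p)|\le18L^2\xi=0.18 .$$
Let $P=W_u(y_{<j})=W_u(y'_{<j})$, and suppose that $j$ is flagged in neither pair. Then $W_u(y_{\le j})>\frac23P$, and
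$$W_u(y'_{\le j})\ge W_{u'}(y'_{\le j})-0.18>\tfrac23(P-0.18)-0.18=\tfrac23P-0.3 .$$
These two prefixes are different extensions of $y_{<j}$ of the same length, so their weights sum to at most $P$. Thus $P>\frac43P-0.3$, that is, $P<0.9$. But $P\ge W_u(y)$, which contradicts (2). □

### B.3 Proof of Lemma 3

Let $\Sigma(a,b)$ be the empty schedule if $a=0$ or $b=0$. Otherwise it consists of three parts:

1. the schedule $\Sigma(a,b-1)$;
2. one round of depth $b$, which closes every round that the first part left open;
3. the schedule $\Sigma(a-1,b)$, which closes only its own rounds.

By induction, at most $a$ rounds are open during the first part, and at most $1+(a-1)$ afterwards. The depth condition also follows by induction. The length is
$$\Big(\tbinom{a+b-1}{a}-1\Big)+1+\Big(\tbinom{a+b-1}{a-1}-1\Big)=\tbinom{a+b}{a}-1.\qquad\square$$

### B.4 Proof of Theorem 1

**Parameters.** Both $B$ and $L$ are at most $(2Td/\gamma)^{O(1)}$, which gives the bound on $n_0$. Every rounded vector has dimension at most $BTd<L$. Every block has between $K/\Delta_{b+1}$ and $2n/B$ entries. For a fixed query, changing at most $K$ entries therefore changes a block mean by at most
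$$\Delta_{b+1}\le\xi\Delta_\lambda\qquad\text{for every }\lambda\in[b].\tag{3}$$

**The reviews are accurate.** Suppose that round $t$ closes round $s$. Then $I_s\subseteq I_t$ and $\lambda_s<\lambda_t\le b$.

For $j\in A_t$, the release $y^t$ estimates all means of block $j$ that occur in $w^s$ within $\Delta_{\lambda_t}$. A block $j\in A_s\setminus A_t$ was retired in one of the rounds $s,\dots,t-1$, so its exit release estimates those means within $\Delta_b$. Both errors are at most $\xi\Delta_{\lambda_s}$. After rescaling,
$$\|u^s-w^s\|\le\xi.\tag{4}$$

**Accuracy.** Each round is reviewed at most once. By (4) and part 1 of Lemma 2, at most $2T\log(2L)$ blocks are ever retired. They hold at most a $4T\log(2L)/B\le\gamma/2$ fraction of the entries. Each active block's mean is estimated within $\Delta_{\lambda_t}\le\gamma/2$. Hence $\|v_t-q_t(S)\|\le\gamma$.

**Ranks.** Fix an analyst and a $k$-slice with $k\le K$. Let $J$ be the set of blocks that contain a free position, so $|J|\le k$.

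View a transcript as a sequence of *items*, in order of publication. An item is a segment of a main release, or a whole exit release. The earlier items determine the answers and retirements so far, the queries so far, and whether there is a next item. They also determine its round, block and kind. Two different transcripts therefore have a first differing item.

Consider the datasets in the slice that produce a given sequence of earlier items, and let the next item belong to block $j$. If $j\notin J$, this item is the same for all of them, because its inputs and the preceding outputs are fixed. If $j\in J$, it has at most $Td$ input coordinates. By (3), these range over a set of diameter at most $\xi<1/L$. Lemma 1 shows that the item takes at most $Td+1$ values. Define its *rank* to be its lexicographic position among these values.

**Labels.** Give each dataset in the slice a label that records the following for each $j\in J$:

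- the last round $\tau_j\in[T]$ with $j\in A_{\tau_j}$;
- the ranks of block $j$'s segments in the main release of round $\tau_j$ and in the main releases of the rounds open at the start of round $\tau_j$;
- the rank of block $j$'s exit release, or 1 if it has none.

The schedule does not depend on the data, so $\tau_j$ determines which main releases are listed. There are at most $a+1$ of them. The number of labels is thus at most
$$\big(T(Td+1)^{a+2}\big)^{k}\le(Td+1)^{(a+3)k}.$$

**The label determines the transcript.** Suppose that $S$ and $S'$ have the same label and different transcripts. Their first differing item belongs to some block $j\in J$. Its ranks in the two executions differ, because the earlier items agree. So the label does not record this item.

The item is therefore block $j$'s segment in the main release of a round $s<\tau_j$ that is no longer open at the start of round $\tau_j$. Round $s$ was closed by some round $t<\tau_j$. In both executions block $j$ is still active in round $t+1$. Hence it is not flagged in either execution's review of round $s$.

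On the other hand, the executions have the same queries through round $s$ and the same set $A_s$. By (3), their vectors $w^s$ are within $\xi$ of each other. Their roundings first differ in the segment of block $j$. By (4), each execution reviews round $s$ with an estimate within $\xi$ of its own vector, whatever queries it receives after round $s$. Part 2 of Lemma 2 now shows that $j$ is flagged in one of the two reviews. This is a contradiction. □

## C Supplement to Section 3

### C.1 Proof of Proposition 1

Let an entry have one bit $x(p)$ for every binary string $p$ of length less than $T$, and let $q_p(x)=x(p)$. We choose counts $c_p\in\{0,\dots,n-1\}$ by induction on $|p|$. The history associated with $p$ consists of the queries $q_{p'}$ for the proper prefixes $p'$ of $p$, with counts $nq_{p'}(S)=c_{p'}+p_{|p'|+1}$.

After this history, every count in $\{0,\dots,n\}$ is possible for $q_p$. The counts $0$ and $n$ receive different answers, since $\gamma<1/2$. Choose $c_p$ so that $c_p$ and $c_p+1$ receive different answers.

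Fix $n-1$ entries whose bits at $p$ sum to $c_p$ for every $p$. The analyst starts with the empty string $p$. In each round it asks $q_p$, reads the free entry's bit $x(p)$ from the answer, and appends that bit to $p$. All $2^T$ strings can occur. □

### C.2 Proof of Theorem 2, Part 1

We use the product Ramsey theorem (Graham et al., 1990). For all $n,r,u$ there is $u'$ such that every $r$-coloring of a product of $n$ sets of size $u'$ is constant on a product of subsets of size $u$. Applying it once for each combination of classes gives the following.

**Lemma 4.** *For all $n,r,s,u$ there is $u'$ with this property. Suppose that each of at most $n$ positions has at most $s$ disjoint classes of values, each of size at least $u'$, and that the resulting tuples are $r$-colored. Then the classes can be shrunk to size $u$ so that the color of a tuple depends only on the classes of its entries.*

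Let $\mathcal X=[n]\times[U]$. We only use datasets with $x_i\in\{i\}\times[U]$. In both parts of the proof, the number of applications of Lemma 4 and their parameters $r,s$ are bounded in terms of $n$ and $T$. We can therefore fix $U$, independently of the mechanism, so that all sets below stay nonempty.

**A tree of queries.** The *bit* of a round is 1 if its answer exceeds $\gamma$, and 0 otherwise. A *node* is a string $h$ of length at most $T$ over $\{0\}\cup[n]$ whose nonzero letters are distinct. Let $F(h)$ be the set of these letters. Let $\bar h$ be the binary string that marks where they occur.

We construct a prefix-closed set of *live* nodes. Each live node $h$ has values $x_i^h$ for $i\in F(h)$, and a query $q_h$ if $|h|<T$. We also maintain sets $X_i$, which start as $\{i\}\times[U]$ and only shrink. The invariant is:

> If $h$ is live, then every dataset with $x_i=x_i^h$ for $i\in F(h)$ and $x_i\in X_i$ for $i\notin F(h)$ produces the bits $\bar h$ on the queries of the proper prefixes of $h$.

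Shrinking the sets preserves the invariant. Start with the empty node, and process each live node $h$ with $|h|<T$ once, as follows.

For each $i\notin F(h)$, split $X_i$ into halves $X_i^0$ and $X_i^1$. Let $q_h$ be the indicator of $\bigcup_{i\notin F(h)}X_i^1$. Color the datasets in the invariant for $h$ by the bit they produce when $q_h$ is asked next. By Lemma 4, we may shrink the halves so that this bit is a function $g(z)$ of the pattern $z\in\{0,1\}^{[n]\setminus F(h)}$ of halves.

Accuracy gives $g(0)=0$. Choose $z$ of maximum weight with $g(z)=0$. Its answers are at most $\gamma$, so $|z|\le2\gamma n\le n/4$. Declare $h0$ live, with the values of $h$.

If $|F(h)|<k$, also declare $hi$ live for every $i\notin F(h)$ with $z_i=0$. This node inherits the values of $h$ and takes any $x_i^{hi}\in X_i^1$. There are at least $n-k-n/4\ge n/2$ such indices $i$.

Finally, replace $X_i$ by $X_i^{z_i}$ for every $i\notin F(h)$. By the maximality of $z$, changing any zero of $z$ to one makes $g$ equal to 1. Hence the invariant holds for all the new nodes.

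**Choosing the slice.** When the construction ends, fix $x_i\in X_i$ for every $i$. Let $\iota=(i_1,\dots,i_k)\in[n]^k$. For a binary string $c$ with at most $k$ ones, obtain $h_\iota(c)$ by replacing its $r$-th one with $i_r$, for each $r$.

Consider the analyst that, after seeing the bits $c$, asks $q_{h_\iota(c)}$ if $h_\iota(c)$ is defined and live, and asks the zero query otherwise. Free the positions in $\iota$ and keep the other entries fixed. If $|c|=T$ and $h_\iota(c)$ is live, the invariant gives a dataset in this slice that produces $c$.

Now draw $\iota$ uniformly, and fix $c\in\{0,1\}^T$ with exactly $k$ ones. Appending a zero preserves liveness. Each one uses a fresh index, and so preserves liveness with conditional probability at least $1/2$. Thus $h_\iota(c)$ is live with probability at least $2^{-k}$. Some $\iota$ therefore yields at least $2^{-k}\binom Tk$ bit strings, and hence at least that many transcripts. □

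### C.3 Proof of Theorem 2, Part 2

**Reduction to binary matrices.** Let $g_t=\lfloor nv_t\rfloor$. By accuracy, the number of its possible values is bounded in terms of $n$.

Start with one class $\{i\}\times[U]$ per position. In step $t$, split every class into halves labeled 0 and 1, and let $q_t$ be the indicator of the halves labeled 1. Then use Lemma 4 to shrink the classes so that $g_t$, under the queries $q_1,\dots,q_t$, depends only on the classes of the entries.

After $T$ steps, choose one element from each class. The resulting datasets correspond to matrices $Y\in\{0,1\}^{n\times T}$. The count $nq_t(S)$ is the weight of column $Y^t$, and $g_t$ is a function of $Y^1,\dots,Y^t$.

**An entropy bound.** Draw the columns independently from
$$\pi(z)=\frac1{(n+1)\binom n{|z|}}.$$
Let the subscript $-i$ denote deletion of row $i$. For every $i$,
$$\log N(1)\ \ge\ H(g_1,\dots,g_T\mid Y_{-i})\ \ge\ \sum_{t=1}^TH(g_t\mid Y^{<t},Y^t_{-i}).\tag{5}$$
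For the second inequality, apply the chain rule and condition further on $Y^{<t}$, which determines $g_1,\dots,g_{t-1}$. The later columns can then be dropped by independence.

Fix $t$ and $Y^{<t}$, so that $g_t$ is a function on $\{0,1\}^n$. Call an edge of this cube *cut* if $g_t$ differs at its endpoints. For an edge from weight $w$ to weight $w+1$, the total $\pi$-mass of its endpoints is $w!\,(n-w-1)!/n!$. This equals the probability that a uniformly random maximal chain uses the edge. Conditioned on the two endpoints, the upper one has probability $(w+1)/(n+1)$. With $h_2$ denoting binary entropy, it follows that
$$\sum_{i=1}^nH(g_t\mid Y^t_{-i})=\mathbb E_{\text{chain}}\sum_{\text{cut edges of the chain}}h_2\!\Big(\frac{w+1}{n+1}\Big).\tag{6}$$

Two points with the same value of $g_t$ differ in weight by less than $2\gamma n+1\le3\gamma n$. So any $\lceil3\gamma n\rceil\le4\gamma n$ consecutive edges of a chain include a cut edge.

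Each chain has at least $n/2$ consecutive edges with $(w+1)/(n+1)\in[1/4,3/4]$. At least $\lfloor1/(8\gamma)\rfloor\ge1/(16\gamma)$ of them are cut, and each of those contributes at least $h_2(1/4)>0.8$. Thus (6) is at least $1/(20\gamma)$. Summing (5) over $i$ gives $n\log N(1)\ge T/(20\gamma)$. □

## D Supplement to Section 4

### D.1 The Rounding Barrier

Lebesgue's covering theorem concerns a finite closed cover of a $d$-dimensional cube in which no set meets two opposite facets. It states that some point lies in $d+1$ of the sets.

Color each vector of column sums in $\{0,\dots,n\}^d$ by the mechanism's answer. For each color, take the union of the closed unit cubes centered at its points, intersected with $[0,n]^d$. Since $\gamma<1/2$, none of these sets meets two opposite facets. So $d+1$ colors occur in one set $c+\{0,1\}^d$ with $c\in\{0,\dots,n-1\}^d$. Fixing $n-1$ entries with sum $c$ shows that $N(1)\ge d+1$.

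### D.2 Proof of Theorem 3

Replace each entry by its query value in $\{0,1\}^d$. Set
$$\eta=\gamma/16,\qquad r=\lceil2\gamma^{-2}\ln(2d/\eta)\rceil,\qquad m=dr,\qquad T=\lceil\log(md/\eta^2)\rceil .$$
For fixed $\gamma$, we have $m=O(d\log d)$ and $T=O(\log d)$.

**A short list of assignments.** A *group* is a sequence of $m$ entries. An *assignment* partitions $[m]$ into $d$ labeled parts of size $r$. It estimates coordinate $e$ of a group's mean by averaging that coordinate over part $e$. It is *bad* for the group if some coordinate has error greater than $\gamma/2$.

Hoeffding's inequality also holds for sampling without replacement (Hoeffding, 1963). A uniformly random assignment is therefore bad for a fixed group with probability at most $2d\,e^{-r\gamma^2/2}\le\eta$.

Draw $2^T$ assignments independently. For a fixed group, more than a $2\eta$ fraction of them are bad with probability at most $e^{-2\eta^22^T}\le e^{-2md}$. There are only $2^{md}$ groups. Hence there is a list, indexed by $\{0,1\}^T$, in which at most a $2\eta$ fraction is bad for every group. Fix such a list.

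**Choosing an assignment.** Split the dataset into $n'=\lfloor n/m\rfloor$ groups and discard the remainder. Run the mechanism of Theorem 1 on these groups, treating each group as one entry. Use $T$ rounds, dimension 2, accuracy $\eta/T$, $a=2$ and $b=\lceil\sqrt{2T}\rceil$. Note that $\binom{b+2}{2}>T$. It suffices to have
$$n'\ge K(4T^2/\eta)^{O(\sqrt T)}=Kd^{o(1)},$$
and we also require $n'\ge4/\gamma$. Both conditions hold when $n\ge Kd^{1+o(1)}$.

For a binary string $p$ and a group $G$, let $f_p(G)$ be the fraction of the assignments with index extending $p$ that are bad for $G$. Let $\bar f_p$ be its average over the groups. Then $\bar f_\emptyset\le2\eta$ and $\bar f_p=(\bar f_{p0}+\bar f_{p1})/2$.

Start from the empty string $p$. In each round, ask the query $(f_{p0},f_{p1})$ and extend $p$ by the bit with the smaller answer, breaking ties toward 0. Each round increases $\bar f_p$ by at most $2\eta/T$. The final assignment is thus bad for at most a $4\eta=\gamma/4$ fraction of the groups. Output the average of its estimates over all groups.

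**Accuracy.** The groups for which the assignment is not bad contribute error at most $\gamma/2$. The other groups contribute at most $\gamma/4$. Discarding the remainder contributes at most $m/n\le\gamma/4$. The total error is at most $\gamma$.

**Number of outputs.** The free positions of a $k$-slice lie in at most $k$ groups. By Theorem 1, at most $(2T+1)^{5k}$ assignments can be chosen on the slice. Given the assignment, each free entry affects the output through a single bit. Therefore
$$N(k)\le\big(2(2T+1)^5\big)^k\le(C\log^5d)^k.\qquad\square$$
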